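# Serum PSA under nowhere smooth chemotherapy determines the shape of the tumor in a phase-field model of prostate cancer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chemotherapy of prostate cancer is monitored through the serum prostate-specific antigen (PSA), which gives one number per blood sample. Spatial models, in contrast, need the whole tumor before they can compute an optimal therapy. Here, we show that in the phase-field model of Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca the first kind of information determines the second. We consider a tumor in a smooth bounded domain of dimension two or three. It is treated systemically with a cytotoxic drug whose concentration is nowhere $C^\infty$ in time, and possibly with an antiangiogenic drug whose concentration is smooth. We prove that, once units are fixed, the exact PSA curve on an arbitrarily short time interval determines the prostate and the tumor phase field up to a rigid motion. It also determines the tumor mobility, the cytotoxic sensitivity, and the rates of PSA production and decay. If the nutrient is not spatially uniform, the nutrient field, its equation under the given therapy, and the proliferation law are determined as well. The unknown domain and initial data are not required to be generic, small, or finite-dimensional. The result is false in dimension sixteen, and it is false for constant dosing. Finally, we consider compact families of patients with a known prostate and nonuniform nutrient. For these, finitely many probing doses and sufficiently accurate blood samples select a therapy whose cost is arbitrarily close to the optimum under full information. We do not obtain a stability rate.

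## 1 Introduction

The response of prostate cancer (PCa) to treatment is routinely followed by measuring the prostate-specific antigen (PSA) in the blood. The test is cheap and easy to repeat, but it adds up the contributions of all the tissue in the gland. It therefore appears to say nothing about the shape of the tumor.

Shape nevertheless matters. Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca introduced a phase-field model of PCa under cytotoxic and antiangiogenic therapy [1], and then studied its optimal control [2]. They point out that changes of morphology during treatment may contribute to chemoresistance. Their optimal therapy depends on the domain, the initial tumor and nutrient fields, and the patient's parameters. To personalize it, they propose recalibration with longitudinal PSA and imaging data [2, Section 8]. This raises the question of how much of the patient is already encoded in PSA.

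Existing identification results for phase-field tumor models use spatially resolved data. For the present model without treatment, Beretta, Cavaterra, Fornoni, Lorenzo and Rocca recover the initial state from the three full fields at a later time, with known domain and parameters [3, 4]. Related problems are treated in [5, 6]. Total population data are used in [7], for a one-dimensional model without diffusion and under monotonicity assumptions.

Scalar observations have also been studied outside oncology. For the linear heat equation on a known generic domain, the total mass determines the initial state, by duality from the work of Boulard [8]. This fails on a ball or a square. Tzou recovers a manifold from nonlinear waves observed at one point, using an infinite family of sources [9]. Alberti, Sanna and Santacesaria show that one random experiment suffices for finite-dimensional classes of unknowns in several boundary inverse problems [10]. We are not aware of a result that recovers an unknown domain and an arbitrary unknown state of a parabolic system when both the input and the output are spatially homogeneous.

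Here, we prove such a result for the model of [1, 2] in dimensions two and three (Theorem 5.2). Suppose that two patients, described in the same units, receive the same systemic therapy. Suppose also that the cytotoxic concentration is nowhere smooth and the antiangiogenic concentration is smooth. If their PSA curves agree on a short initial interval, then their prostates and tumors are congruent. If the nutrient is not spatially uniform and the antiangiogenic concentration is not constant, then all thirteen parameters that can affect PSA agree too. The required irregularity of the dosing can have arbitrarily small amplitude.

The proof has three parts.

1. The irregular input separates the drift of the system from the action of the drug. This is a simple variant of known ideas on universal inputs [11] and rough signals [12]. It leads to an observation space in the sense of Hermann and Krener [13].
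2. We show that this linear space contains an *algebra* of local differential invariants, so that the two patients have the same joint distributions of these invariants. Generating directions by Lie brackets is familiar from the control of PDEs [14, 15]. The main new step is a high-frequency double bracket that produces pointwise products (Theorem 4.3).
3. We turn equal distributions into a rigid motion. This part follows Cartan's equivalence method [16] and is related to the Laplacian algebras of Mendes and Radeschi [17]. It is where the dimension enters. The Clifford quartics of Ferus, Karcher and Münzner [18] give a counterexample in dimension sixteen.

Section 2 describes the model and the identification problem. Section 3 draws the first consequences of equal PSA curves, and Section 4 constructs the algebra of observable quantities. Section 5 contains the uniqueness theorem, which Section 6 applies to optimal therapy. Section 7 discusses the scope of the results. The appendices contain the regularity proof and the counterexample.

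## 2 Mathematical model

### 2.1 Prostate cancer model with systemic therapies

Let $d\in\{2,3\}$ and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. The tumor phase field $\phi$, the nutrient $\sigma$, and the tissue PSA $p$ solve

$$\phi_t-\lambda\Delta\phi+F'(\phi)-m(\sigma)h'(\phi)=-\beta_cU(t)h'(\phi),\tag{2.1}$$

$$\sigma_t-\eta\Delta\sigma+\gamma_h\sigma+\gamma_{ch}\sigma\phi=S_h+(S_{ch}-\beta_aS(t))\phi,\tag{2.2}$$

$$p_t-D\Delta p+\gamma_pp=\alpha_h+\alpha_{ch}\phi\tag{2.3}$$

in $Q_T=(0,T)\times\Omega$, with

$$\phi=\partial_\nu\sigma=\partial_\nu p=0\ \text{ on }\partial\Omega,\qquad(\phi,\sigma,p)(0)=(\phi_0,\sigma_0,p_0).\tag{2.4}$$

The nonlinearities are $F(\phi)=M\phi^2(1-\phi)^2$, $h(\phi)=M\phi^2(3-2\phi)$, and

$$m(\sigma)=\frac{m_++m_-}{2}+\frac{m_+-m_-}{\pi}\arctan\frac{\sigma-\sigma_l}{\sigma_r}.\tag{2.5}$$

The constants $m_+>m_-$ measure proliferation and apoptosis, and are called $m_{ref}\rho$ and $m_{ref}A$ in [2]. We write $\gamma_{ch}=\gamma_c-\gamma_h$, and similarly $\alpha_{ch}$ and $S_{ch}$. As in the simulations of [2], we take $\gamma_{ch}>0$ and $\alpha_{ch}>0$. The constants $S_h,S_c,\sigma_l$ are real, and can be made positive by adding a constant to $\sigma$. All other parameters are positive.

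The known functions $U,S\in L^\infty(0,T)$ are the concentrations of the cytotoxic and antiangiogenic drugs. They depend on time only, as in [2, Remark 4.7]. The factors $\beta_c$ and $\beta_a$ are the patient's sensitivities to the two drugs.

The measured quantity is the serum PSA $P_s=\int_\Omega p\,dx$. Integrating (2.3) gives

$$P_s'+\gamma_pP_s=\alpha_h|\Omega|+\alpha_{ch}\int_\Omega\phi\,dx.\tag{2.6}$$

### 2.2 Identification problem

**Definition 2.1.** A *patient* $\mathcal P$ consists of a domain and parameters as above, together with data $\phi_0,\sigma_0,p_0\in L^\infty(\Omega)$ such that $0\le\phi_0\le1$ and $\phi_0\not\equiv0$.

For every patient, (2.1)–(2.4) has a unique weak solution. It is bounded, belongs to $C([0,T];L^2(\Omega))^3$, and satisfies $0\le\phi\le1$ [1, Theorem 3.2].

The problem is to recover $\mathcal P$ from $U$, $S$ and $P_s$. The following changes never affect $P_s$.

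- A *rigid motion*, by which we mean any isometry of $\mathbb R^d$, including reflections.
- A change of $D$, or a change of $p_0$ that preserves its integral.
- A change of the unit of length, $x\mapsto cx$. This multiplies $\lambda,\eta,D$ by $c^2$ and $p,\alpha_h,\alpha_c$ by $c^{-d}$.
- A change of the nutrient scale, $\sigma\mapsto a\sigma+b$ with $a>0$, together with the corresponding changes of $\sigma_l,\sigma_r,S_h,S_c,\beta_a$.

We remove the last two by prescribing $\lambda,\sigma_l,\sigma_r$. The unknowns are then $\Omega,\phi_0,\sigma_0$ and the thirteen parameters

$$\boldsymbol\pi=(M,\beta_c,\gamma_p,\alpha_h,\alpha_c,\ m_+,m_-,\eta,\gamma_h,\gamma_c,S_h,\ S_c,\beta_a).$$

## 3 Preliminary results

Fix $\tau\in(0,T]$ and let $I=(0,\tau)$. We call $U$ *nowhere smooth* on $I$ if there is no open subinterval on which it agrees a.e. with a $C^\infty$ function.

**Hypotheses.** Throughout Sections 3–5 we assume the following.

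**(H1)** $U$ is nowhere smooth on $I$, and $S\in C^\infty(I)$.

**(H2)** Two patients $\mathcal P_1,\mathcal P_2$ with the same $\lambda,\sigma_l,\sigma_r$ receive the therapy $(U,S)$, and $P_{s,1}=P_{s,2}=:P_s$ on $I$.

An index $i\in\{1,2\}$ refers to the patient. After a common dilation we may take $\lambda=1$. We set $\mathbb S=\{\frac14,\frac34,\frac54,\dots\}$.

**Proposition 3.1.** *For every patient and all $U,S\in L^\infty(0,T)$, the following hold.*

*(i) The functions $\phi,\sigma,\nabla\phi$ belong to $C^{1/4}_{loc}((0,T];C(\overline\Omega))$, and $0<\phi<1$ in $(0,T]\times\Omega$.*

*(ii) For $t>0$, the functions $\phi(t)$ and $\sigma(t)$ are real analytic in $\Omega$. All their spatial derivatives are continuous in $(0,T]\times\Omega$.*

*(iii) Let $I'\subset(0,T)$ be an open interval and $s\in\mathbb S$. If $S\in C^\infty(I')$ and $U\in C^s_{loc}(I')$, then $\phi,\sigma,\nabla\phi\in C^{s+1/2}_{loc}(I';C(\overline\Omega))$.*

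The proof uses standard parabolic theory and is given in Appendix A.

**Definition 3.2.** A function $f\in C^{1/4}_{loc}(I)$ is *tame* if, for every open interval $I'\subset I$ and every $s\in\mathbb S$, the condition $U\in C^s_{loc}(I')$ implies $f\in C^{s+1/2}_{loc}(I')$.

**Lemma 3.3.** *If $f$ and $g$ are tame and $f+Ug=0$ a.e. in $I$, then $f=g=0$.*

**Proof.** If $g\not\equiv0$, then $U=-f/g$ on some open interval $I'$. Hence $U\in C^{1/4}_{loc}(I')$. By induction, $U\in C^s_{loc}(I')$ for all $s\in\mathbb S$, which contradicts (H1). So $g=0$, and then $f=0$. $\square$

We introduce the logistic function, the logit of the phase field, and the strength of the drug:

$$\ell(z)=\frac1{1+e^{-z}},\qquad v=\log\frac{\phi}{1-\phi},\qquad\kappa=6M\beta_c.$$

Thus $\phi=\ell(v)$. For $t>0$, the function $v(t)$ is analytic in $\Omega$ and tends to $-\infty$ at $\partial\Omega$.

We have $\ell^{(n)}=q_n(\ell)$, where $q_0(z)=z$ and $q_{n+1}=z(1-z)q_n'$. Since $q_n$ has degree $n+1$,

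$$\operatorname{span}\{\ell^{(n)}:n\ge1\}=\{\ell(1-\ell)q(\ell):q\text{ a polynomial}\}.\tag{3.1}$$

**Proposition 3.4.** *We have $\kappa_1=\kappa_2$. Moreover, for all $t\in I$ and $b\in C_c(\mathbb R)$,*

$$\alpha_{ch,1}\int_{\Omega_1}b(v_1)\,dx=\alpha_{ch,2}\int_{\Omega_2}b(v_2)\,dx.\tag{3.2}$$

**Proof.** Let $y_i^n=\alpha_{ch,i}\kappa_i^n\int_{\Omega_i}q_n(\phi_i)\,dx$. By (2.1),

$$(y_i^n)'=f_i^n-Uy_i^{n+1},\tag{3.3}$$

where, omitting the index $i$,

$$\frac{f^n}{\alpha_{ch}\kappa^n}=q_n'(0)\int_{\partial\Omega}\partial_\nu\phi+\int_\Omega\Big(q_n'(\phi)\big(m(\sigma)h'(\phi)-F'(\phi)\big)-q_n''(\phi)|\nabla\phi|^2\Big)dx.$$

The functions $f_i^n$ and $y_i^n$ are tame by Proposition 3.1, and $P_s'$ is tame by (2.6). Equation (2.6) also gives

$$(y_1^0-y_2^0)'=(\gamma_{p,1}-\gamma_{p,2})P_s'.$$

Lemma 3.3 and (3.3) now yield $y_1^1=y_2^1$. By induction, $y_1^n=y_2^n$ for all $n\ge1$.

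Fix $t\in I$ and set

$$g_i(s)=\alpha_{ch,i}\kappa_i\int_{\Omega_i}\ell'(v_i+\kappa_is)\,dx.$$

These functions are analytic on $\mathbb R$, because $\ell'$ is bounded and holomorphic in a strip. Since $g_i^{(n)}(0)=y_i^{n+1}$, they coincide. As $s\to-\infty$, dominated convergence gives

$$e^{-\kappa_is}g_i(s)\to\alpha_{ch,i}\kappa_i\int_{\Omega_i}e^{v_i}dx\in(0,\infty).$$

Hence $\kappa_1=\kappa_2$. It follows that (3.2) holds for every function in (3.1). By the Weierstrass theorem, such functions approximate any $b\in C_c(\mathbb R)$ uniformly. $\square$

## 4 Observable quantities

### 4.1 Differential functions and vector fields

In terms of $v$, equations (2.1)–(2.2) become

$$v_t=\Delta v+\mu+2M(1-2\ell(v))(r-1)-\kappa U,\qquad\sigma_t=\psi+\ell(v)\theta,\tag{4.1}$$

where

$$r=\frac{|\nabla v|^2}{2M},\qquad\mu=6Mm(\sigma),\qquad\psi=\eta\Delta\sigma+S_h-\gamma_h\sigma,\qquad\theta=S_{ch}-\beta_aS(t)-\gamma_{ch}\sigma.$$

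We treat the spatial derivatives $v_{\mathbf j},\sigma_{\mathbf j}$, indexed by multi-indices $\mathbf j$, as independent real variables. Let $\mathcal J$ be the algebra of *pairs* of $C^\infty$ functions of $t\in I$ and of finitely many of these variables. For $Q\in\mathcal J$, we denote by $Q_i(t,x)$ the $i$-th member of the pair evaluated on the solution of patient $i$.

A formula containing parameters, such as $r,\mu,\psi$ or $\theta$, denotes the pair obtained by inserting the parameters of each patient. Linear spaces are always over $\mathbb R$. On $\mathcal J$, the symbols $\partial^{\mathbf j},\nabla,\Delta$ denote total spatial derivatives.

For $Y,Z\in\mathcal J$, the *evolutionary vector field* with components $Y,Z$ is the derivation

$$X_{Y,Z}Q=\sum_{\mathbf j}\Big(\partial^{\mathbf j}Y\,\frac{\partial Q}{\partial v_{\mathbf j}}+\partial^{\mathbf j}Z\,\frac{\partial Q}{\partial\sigma_{\mathbf j}}\Big).$$

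These fields commute with total derivatives. The commutator of $X=X_{Y,Z}$ and $\tilde X=X_{\tilde Y,\tilde Z}$ is the field with components $X\tilde Y-\tilde XY$ and $X\tilde Z-\tilde XZ$ [19, Section 5.1].

For $a\in C^\infty(\mathbb R)$ we put $X^a=X_{-4Ma(v)(r-1),\,a(v)\theta}$. We also define

$$\mathsf A_0=\partial_t+X_{\Delta v+\mu,\,\psi},\qquad\mathsf A=\mathsf A_0+X_{2M(r-1),\,0}+X^\ell,\qquad\mathsf B=X_{1,0}=\frac{\partial}{\partial v},$$

where $\partial_t$ acts on the explicit dependence on $t$. By (4.1) and Proposition 3.1(ii), each $Q_i$ is locally Lipschitz in time, and

$$\frac{d}{dt}Q_i(t,x)=(\mathsf AQ)_i(t,x)-\kappa U(t)\,(\mathsf BQ)_i(t,x).\tag{4.2}$$

Let $\mathcal J_c$ consist of those $Q\in\mathcal J$ that vanish when $v$ lies outside some compact interval. For such $Q$, the function $Q_i(t,\cdot)$ has compact support in $\Omega_i$, locally uniformly in $t$. We set

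$$\langle Q\rangle(t)=\alpha_{ch,1}\int_{\Omega_1}Q_1\,dx-\alpha_{ch,2}\int_{\Omega_2}Q_2\,dx,\qquad\mathcal O=\{Q\in\mathcal J_c:\langle Q\rangle=0\text{ on }I\}.$$

Thus $\mathcal O$ is the space of densities whose weighted integrals are the same for the two patients. Let $\mathfrak g$ be the set of derivations $c\,\partial_t+X_{Y,Z}$, with $c\in\mathbb R$, that map $\mathcal O$ into itself. It is a Lie algebra.

By (3.2), $b(v)\in\mathcal O$ for all $b\in C_c^\infty(\mathbb R)$. Choosing $b'=1$ on the support of $a$, we obtain

$$a\in C_c^\infty(\mathbb R),\quad X_{a(v)Y,\,Z}\in\mathfrak g\quad\Longrightarrow\quad a(v)Y\in\mathcal O.\tag{4.3}$$

**Lemma 4.1.** *(i) $\mathsf A,\mathsf B\in\mathfrak g$. Moreover, if $Q\in\mathcal J$ and $Q_1=0$ in $I\times\Omega_1$, then $(\mathsf BQ)_1=0$ there.*

*(ii) Let $Y,Z\in\mathcal J$. Suppose that, for every $t\in I$ and all compact sets $C_i\subset\Omega_i$, the evaluations of $(Y,Z)$ are limits in $L^1(C_1)\times L^1(C_2)$ of those of the components of evolutionary fields in $\mathfrak g$. Then $X_{Y,Z}\in\mathfrak g$.*

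*(iii) Let $\omega\ne0$ be a polynomial. If $X_{q(r)\omega(r)Y,\,q(r)\omega(r)Z}\in\mathfrak g$ for all polynomials $q$, then $X_{Y,Z}\in\mathfrak g$.*

**Proof.** (i) By (4.2),

$$\langle Q\rangle'=\langle\mathsf AQ\rangle-\kappa U\langle\mathsf BQ\rangle\qquad\text{for all }Q\in\mathcal J_c.$$

All the functions $\langle Q\rangle$ are therefore locally Lipschitz. If $U\in C^s_{loc}(I')$, induction on this identity puts all of them in $C^{s+1}_{loc}(I')$. So they are tame. For $Q\in\mathcal O$, Lemma 3.3 gives $\mathsf AQ,\mathsf BQ\in\mathcal O$. The same argument, applied to the functions $t\mapsto Q_1(t,x)$ with $x$ fixed, proves the second claim.

(ii) For $Q\in\mathcal O$, integration by parts gives

$$\langle X_{Y,Z}Q\rangle=\Big\langle Y\sum_{\mathbf j}(-\partial)^{\mathbf j}\frac{\partial Q}{\partial v_{\mathbf j}}+Z\sum_{\mathbf j}(-\partial)^{\mathbf j}\frac{\partial Q}{\partial\sigma_{\mathbf j}}\Big\rangle.$$

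At a fixed time, the two sums are bounded and compactly supported. We can therefore pass to the limit in $Y$ and $Z$.

(iii) The analytic function $r_i(t,\cdot)$ vanishes at a maximum point of $v_i$, but it does not vanish identically. Hence $\omega(r_i)\ne0$ a.e. in $\Omega_i$. Choose $c>\omega(r_i)^2$ on $C_i$ for $i=1,2$. The polynomials $1-(1-\omega^2/c)^n$ are divisible by $\omega$. Evaluated at $r_i$, they converge to $1$ boundedly a.e. on $C_i$. Now apply (ii). $\square$

### 4.2 Separation of the tumor and nutrient directions

We define

$$\mathfrak h=\{Y\in\mathcal J:X_{Y,0}\in\mathfrak g\},\qquad\mathcal V=\{Y\in\mathcal J:a(v)Y\in\mathfrak h\text{ for all }a\in C^\infty(\mathbb R)\}.$$

The space $\mathcal V$ is stable under multiplication by smooth functions of $v$. By (4.3),

$$\langle a(v)Y\rangle=0\qquad\text{for all }Y\in\mathcal V,\ a\in C_c^\infty(\mathbb R).\tag{4.4}$$

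**Proposition 4.2.** *We have $M_1=M_2$. Every polynomial in $r$ belongs to $\mathcal V$. The derivations $\mathsf A_0$ and $\mathsf E:=X_{0,\theta}$ belong to $\mathfrak g$.*

**Proof.** Commuting $\mathsf B$ with $\mathsf A$ a total of $n\ge1$ times gives $X^{\ell^{(n)}}\in\mathfrak g$. By (3.1) and Lemma 4.1(ii), it follows that $X^a\in\mathfrak g$ for all $a\in C^\infty(\mathbb R)$. Then (4.3) gives

$$\big\langle a(v)(|\nabla v|^2-2M)\big\rangle=0\qquad\text{for }a\in C_c^\infty(\mathbb R).$$

Fix $t$. By (3.2), $v_1$ and $v_2$ have the same maximum $\bar v$. Take $a\ge0$ supported near $\bar v$, with $a(\bar v)>0$. The averages of $|\nabla v_i|^2-2M_i$ with weights $a(v_i)$ are equal for $i=1,2$. As the support of $a$ shrinks to $\{\bar v\}$, they tend to $-2M_i$. Hence $M_1=M_2$.

Put $\vartheta=-\theta/(4M)$. Let $\mathcal N$ be the space of pairs of polynomials $\mathbf u=(H,K)$ such that

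$$X_{a(v)H(r),\,a(v)K(r)\vartheta}\in\mathfrak g\qquad\text{for all }a\in C^\infty(\mathbb R).$$

We have shown that $\mathbf u_1=(r-1,1)\in\mathcal N$.

Let $\mathbf u=(H,K)$ and $\tilde{\mathbf u}=(\tilde H,\tilde K)$ belong to $\mathcal N$, and let $\xi\in\mathbb R$. Let $X$ be the field of $\mathbf u$ with factor $e^{\xi v}a(v)$, and let $\tilde X$ be the field of $\tilde{\mathbf u}$ with factor $e^{-\xi v}$. With $\delta=2r\frac d{dr}-1$, we compute

$$X\big(e^{-\xi v}\tilde K\vartheta\big)=\xi\,aH(\delta\tilde K)\vartheta+\cdots,\qquad\tilde X\big(e^{\xi v}aK\vartheta\big)=-\xi\,a\tilde H(\delta K)\vartheta+\cdots,$$

where the omitted terms do not depend on $\xi$. The first components behave in the same way. Thus $[X,\tilde X]\in\mathfrak g$ is affine in $\xi$, and its coefficient of $\xi$ shows that

$$\mathbf u*\tilde{\mathbf u}:=H\,\delta\tilde{\mathbf u}+\tilde H\,\delta\mathbf u\in\mathcal N.$$

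Using $\delta r^n=(2n-1)r^n$, we find

$$\begin{aligned}\mathbf u_2:=\tfrac12\mathbf u_1*\mathbf u_1&=(r-1)\,(r+1,\ -1),\\ \mathbf u_3:=\tfrac12\mathbf u_1*\mathbf u_2&=(r-1)\,(2r^2+r+1,\ -r-1),\\ \mathbf u_1*\mathbf u_3&=(r-1)\,(12r^3+2r+2,\ -5r^2-r-2),\\ \mathbf u_2*\mathbf u_2&=(r-1)\,(6r^3+6r^2+2r+2,\ -2r^2-4r-2).\end{aligned}$$

Therefore $\mathcal N$ contains

$$\mathbf u_1*\mathbf u_3-2\,\mathbf u_2*\mathbf u_2+6\mathbf u_3-4\mathbf u_2=(0,K_0),\qquad K_0=-r(r-1)^2.$$

Suppose that $H$ has degree $n\ge1$ and is divisible by $r-1$. Then the first entry of $\mathbf u_1*(H,K)$ has degree $n+1$ and is divisible by $r-1$. So for each polynomial $q$ there is a $K$ with $((r-1)q,K)\in\mathcal N$.

The product of this pair with $(0,K_0)$ is $(0,q(r-1)\delta K_0)$, and $\delta K_0\ne0$. By Lemma 4.1(iii), all pairs $(0,K)$ belong to $\mathcal N$. Subtracting them gives all pairs $((r-1)q,0)$. A second use of Lemma 4.1(iii) gives all pairs $(H,0)$. The remaining claims follow, since $\mathsf A_0=\mathsf A-X_{2M(r-1),0}-X^\ell$. $\square$

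### 4.3 Products of observable quantities

We introduce the operator $L=\Delta-\mathsf A_0$ on $\mathcal J$. It commutes with total derivatives and satisfies

$$L(YW)=Y\,LW+W\,LY+2\nabla Y\cdot\nabla W,\qquad La(v)=a''(v)|\nabla v|^2-a'(v)\mu.\tag{4.5}$$

Since $\mu$ and $\psi$ do not involve $v$, we have $[X_{Y,0},\mathsf A_0]=X_{LY,0}$. Hence $L\mathfrak h\subset\mathfrak h$.

**Theorem 4.3.** *The space $\mathcal V$ is an algebra containing $1$, $v$ and $\mu$. It is stable under $L$ and $\mathsf E$. If $Y,W\in\mathcal V$, then $\nabla Y\cdot\nabla W$ and $\nabla^2Y:\nabla^2W$ belong to $\mathcal V$.*

**Proof.** *Step 1: quadratic elements of high order.* Let $G_k=2^{1-k}L^{k-1}|\nabla v|^2\in\mathfrak h$. We claim that

$$G_k=|\nabla^kv|^2+\big(\text{an affine function of the }v_{\mathbf j}\text{ with }|\mathbf j|\le k-1\big),\tag{4.6}$$

with coefficients depending only on $t$ and the $\sigma_{\mathbf j}$. If $C$ is such a coefficient, then so is $LC$. By (4.5),

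$$L|\nabla^kv|^2=2|\nabla^{k+1}v|^2-2\nabla^kv\cdot\nabla^k\mu,\qquad L(Cv_{\mathbf j})=v_{\mathbf j}LC-C\partial^{\mathbf j}\mu+2\nabla C\cdot\nabla v_{\mathbf j}.$$

The claim follows by induction.

*Step 2: a double bracket.* We write the first and second variations with respect to $v$ as

$$G'[P]=X_{P,0}G,\qquad G''[P,Q]=\sum_{\mathbf j,\mathbf l}\frac{\partial^2G}{\partial v_{\mathbf j}\partial v_{\mathbf l}}\,\partial^{\mathbf j}P\,\partial^{\mathbf l}Q.$$

The space $\mathfrak h$ is closed under the bracket $[P,G]=G'[P]-P'[G]$.

Let $Y,W\in\mathcal V$ involve derivatives of $v$ of order at most $n$, where $n\ge1$. For $k\ge n+2$ and $\xi\in\mathbb R$, take

$$P=e^{\xi v}Y,\qquad Q=e^{-\xi v}W,\qquad G=G_k.$$

Then $\mathfrak h$ contains

$$[Q,[P,G]]=G''[P,Q]+G'[P'[Q]]-P''[G,Q]-P'[G'[Q]]-Q'[G'[P]]+Q'[P'[G]].\tag{4.7}$$

The exponentials cancel in every term. So (4.7) is a polynomial in $\xi$, and each of its coefficients belongs to $\mathfrak h$.

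To count degrees, note that

$$\begin{aligned}P'[Z]&=e^{\xi v}\big(\xi YZ+Y'[Z]\big),\\ P''[G,Q]&=e^{\xi v}\big(\xi^2YGQ+\xi Y'[G]Q+\xi GY'[Q]+Y''[G,Q]\big),\end{aligned}$$

and similarly for $Q'$. This gives the following bounds.

- The function $P'[Q]$ contains no exponential and has degree at most $n$. The same is true of $G'[P'[Q]]$.
- The terms $P''[G,Q]$ and $Q'[P'[G]]$ have degree at most $n+1$.
- Since $G$ has order $k$ in $v$, the terms $P'[G'[Q]]$ and $Q'[G'[P]]$ have degree at most $k+n$.

Since $k+n<2k-1$, the coefficients of $\xi^{2k}$ and $\xi^{2k-1}$ come only from $G''[P,Q]$. By (4.6), this term equals $2\nabla^kP\cdot\nabla^kQ$. We have

$$e^{-\xi v}\nabla^kP=\xi^kY(\nabla v)^{\otimes k}+\xi^{k-1}\Big(k\operatorname{Sym}\big((\nabla v)^{\otimes(k-1)}\otimes\nabla Y\big)+YT_k\Big)+\cdots,$$

where $T_k=\binom k2\operatorname{Sym}\big((\nabla v)^{\otimes(k-2)}\otimes\nabla^2v\big)$. The same formula holds for $Q$, with $-\xi$ and $W$. The contributions of $T_k$ to the coefficient of $\xi^{2k-1}$ cancel, and we obtain

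$$G''[P,Q]=2(-1)^k\Big(\xi^{2k}|\nabla v|^{2k}YW+k\xi^{2k-1}|\nabla v|^{2k-2}\,\nabla v\cdot(W\nabla Y-Y\nabla W)+\cdots\Big).$$

This holds for all $k\ge n+2$. Lemma 4.1(iii) therefore removes the powers of $|\nabla v|^2=2Mr$ and gives

$$YW\in\mathfrak h,\qquad\nabla v\cdot(W\nabla Y-Y\nabla W)\in\mathfrak h.\tag{4.8}$$

*Step 3: closure properties.* Replace $Y$ by $a(v)Y$ in (4.8). The first inclusion shows that $YW\in\mathcal V$, so $\mathcal V$ is an algebra. The second, with $W=1$, gives

$$a(v)\nabla v\cdot\nabla Y+a'(v)|\nabla v|^2Y\in\mathfrak h.$$

The last term belongs to $\mathcal V$. Hence $\nabla v\cdot\nabla Y\in\mathcal V$.

Since $La(v)\in\mathfrak h$, formula (4.5) gives $a'(v)\mu\in\mathfrak h$ for all $a$. So $\mu\in\mathcal V$, and then $La(v)\in\mathcal V$. Consequently

$$a(v)LY=L(a(v)Y)-Y\,La(v)-2a'(v)\nabla v\cdot\nabla Y\in\mathfrak h,$$

which means that $LY\in\mathcal V$. Now (4.5) gives $\nabla Y\cdot\nabla W\in\mathcal V$, and also

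$$2\nabla^2Y:\nabla^2W=L(\nabla Y\cdot\nabla W)-\nabla LY\cdot\nabla W-\nabla Y\cdot\nabla LW\in\mathcal V.$$

Finally, $\theta$ does not involve $v$, so $[\mathsf E,X_{a(v)Y,0}]=X_{a(v)\mathsf EY,0}$. Hence $\mathsf EY\in\mathcal V$. $\square$

## 5 Uniqueness results

Fix $t\in I$. Let $\mathcal A$ be the set of elements of $\mathcal V$ whose two evaluations at time $t$ are real analytic. By Theorem 4.3, $\mathcal A$ is an algebra closed under $\nabla Y\cdot\nabla W$ and $\nabla^2Y:\nabla^2W$. It contains $1$, $v$, $L\mu$ and all $\mathsf E^n\mu$.

**Proposition 5.1.** *There is a rigid motion $\mathcal R_t$ such that $\mathcal R_t\Omega_1=\Omega_2$ and, at time $t$, $Y_1=Y_2\circ\mathcal R_t$ for all $Y\in\mathcal A$.*

**Proof.** *Step 1: matching points.* We show that for every $x_1\in\Omega_1$ there is $x_2\in\Omega_2$ with

$$Y_1(x_1)=Y_2(x_2)\qquad\text{for all }Y\in\mathcal A.\tag{5.1}$$

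Choose $0\le a\in C_c^\infty(\mathbb R)$ with $a(v_1(x_1))>0$. The set $C=\{x\in\Omega_2:v_2(x)\in\operatorname{supp}a\}$ is compact.

Let $\mathbf Y$ be a finite tuple of elements of $\mathcal A$. By (4.4), $\langle a(v)\Psi(\mathbf Y)\rangle=0$ for polynomials $\Psi$, and hence for continuous $\Psi$. This forces $\mathbf Y_1(x_1)\in\mathbf Y_2(C)$. Otherwise we could take $\Psi\ge0$ vanishing on $\mathbf Y_2(C)$ and positive at $\mathbf Y_1(x_1)$. The finite intersection property in $C$ now gives (5.1). The same argument applies with the patients exchanged.

*Step 2: common coordinates.* Let $n$ be the largest dimension of $\{\nabla Y_i(x):Y\in\mathcal A\}$, over $i=1,2$ and $x\in\Omega_i$. Then $1\le n\le d$. The entries of Gram matrices of gradients belong to $\mathcal A$. So there are points $x_1,x_2$ satisfying (5.1) and a tuple $f=(f^1,\dots,f^n)$ in $\mathcal A$ whose gradients are independent at both points.

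Complete $f_i$ to an analytic chart around $x_i$ whose image is a product of balls. Take the first factor to be the same ball $\mathcal B\subset\mathbb R^n$ for both patients. By maximality of $n$, every $Y\in\mathcal A$ has the form $Y_i=\Psi_i\circ f_i$ in this chart, with $\Psi_i$ analytic on $\mathcal B$. If $(g_{jk})$ is the inverse of $(\nabla f^j\cdot\nabla f^k)$, then

$$(\partial_j\Psi_i)\circ f_i=\Big(\sum_kg_{jk}\,\nabla f^k\cdot\nabla Y\Big)_i.$$

By induction, each derivative of $\Psi_i$ is given by an element of $\mathcal A$, the same for both patients, divided by a power of the Gram determinant. By (5.1), $\Psi_1$ and $\Psi_2$ have the same Taylor series. So they are equal.

Call a pair of functions defined near $x_1$ and $x_2$ *common* if it has the form $(\Psi\circ f_1,\Psi\circ f_2)$ with $\Psi$ analytic. We have shown that all elements of $\mathcal A$ are common. If $Y,W,Z$ are common, then $\nabla Y\cdot\nabla W$ is common by the chain rule. So is

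$$2\nabla^2Y(\nabla W,\nabla Z)=\nabla W\cdot\nabla(\nabla Y\cdot\nabla Z)+\nabla Z\cdot\nabla(\nabla Y\cdot\nabla W)-\nabla Y\cdot\nabla(\nabla W\cdot\nabla Z).\tag{5.2}$$

The chain rule and (5.2) then show that $\nabla^2Y:\nabla^2W$ is common.

*Step 3: eigenvalues of Hessians.* Let $s$ be common, with $|\nabla s|=1$. Its gradient curves are the lines $z\mapsto x+z\nabla s_i(x)$. Along them, $f_i$ solves an ODE that does not depend on $i$, because $\nabla f\cdot\nabla s$ is common.

If $k_1,\dots,k_d$ are the eigenvalues of $\nabla^2s_i(x)$, then differentiating $\nabla s_i(x+z\nabla s_i(x))=\nabla s_i(x)$ gives

$$|\nabla^2s_i|^2\big(x+z\nabla s_i(x)\big)=\sum_{j=1}^d\frac{k_j^2}{(1+zk_j)^2}.$$

For small $z$, the left-hand side depends only on $z$ and $f_i(x)$. The rational function on the right determines the $k_j$ with their multiplicities. So these eigenvalues depend only on $f_i(x)$, and not on $i$. In particular, $\Delta s$ is common.

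For $s=\Psi\circ f$, the condition $|\nabla s|=1$ is the eikonal equation of the analytic metric $(g_{jk})$ on $\mathcal B$. By the Cauchy–Kovalevskaya theorem, it has a local analytic solution with any prescribed unit differential at $f_1(x_1)$. We change coordinates in $\mathcal B$ so that every $f^k$ is such a solution. This does not change the meaning of "common", and now every $\Delta f^k$ is common.

*Step 4: a local rigid motion.* We construct a rigid motion $\mathcal R$ with $f_1=f_2\circ\mathcal R$ on some open set. Since $d\le3$, there are two cases.

Suppose first that $d=3$ and $n=1$. By Step 3, the level surfaces of $f_i$ through $x_i$ have constant principal curvatures with respect to the normal $\nabla f_i$, and these are the same for both patients. A connected surface in $\mathbb R^3$ with constant principal curvatures is a piece of a plane, a sphere, or a circular cylinder. So a rigid motion $\mathcal R$ matches the two surfaces and their normals near $x_1$ and $x_2$. Since $f_i-f_i(x_i)$ is the signed distance to the surface, $f_1=f_2\circ\mathcal R$ near $x_1$.

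Suppose next that $n\ge d-1$. The Gram–Schmidt procedure gives orthonormal fields

$$e_j=\sum_{k\le j}c_{jk}\nabla f^k,\qquad j\le n,$$

with common coefficients and $c_{jj}>0$. If $n=d-1$, add an analytic unit normal field $e_d$. We claim that all the functions $H^k_{ab}=\nabla^2f^k(e_a,e_b)$ can be taken to be common.

For $a,b\le n$, this follows from (5.2). If $n=d-1$, then $H^k_{dd}=\Delta f^k-\sum_{j\le n}H^k_{jj}$ is common too. Common functions are constant along $e_d$. Differentiating $\nabla f^j\cdot\nabla f^k$ in this direction therefore gives

$$\nabla^2f^j(e_d,\nabla f^k)+\nabla^2f^k(e_d,\nabla f^j)=0.$$

For $d=2$, the mixed entries vanish. For $d=3$, they are common multiples of $\zeta=\nabla^2f^1(e_3,\nabla f^2)$, with $H^1_{13}=0$ and $H^1_{23}=c_{22}\zeta$. Since $|\nabla^2f^1|^2$ is common, so is $\zeta^2$.

If $\zeta$ vanishes identically, the claim holds. Otherwise, move $x_1,x_2$ to nearby points with the same value of $f$ at which $\zeta\ne0$. Then choose the sign of $e_3$ for each patient so that $\zeta>0$. Now $\zeta$ is common, which proves the claim.

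It follows that $e_a\cdot\nabla f^k$ and $e_c\cdot\nabla_{e_a}e_b$ are common for $b\le n$. By antisymmetry in $b$ and $c$, this holds for all $b$. For small $y\in\mathbb R^d$, consider the integral curve of $\sum_ay_ae_a$ starting at $x_i$. Along it, $(f,x,e_1,\dots,e_d)$ solves a system of ODEs that is independent of $i$ and invariant under rigid motions.

Let $\mathcal R$ map $x_1$ and its frame to $x_2$ and its frame. By uniqueness for ODEs, $\mathcal R$ maps the first curve to the second and preserves $f$. The points reached at time one fill a neighborhood of $x_1$, so $f_1=f_2\circ\mathcal R$ there.

*Step 5: continuation.* We now have $Y_1=Y_2\circ\mathcal R$ on an open set, for all $Y\in\mathcal A$. By analyticity, these identities hold on the component $\Omega'$ of $\Omega_1\cap\mathcal R^{-1}\Omega_2$ that contains this set. In particular, $\phi_1=\phi_2\circ\mathcal R$ on $\overline{\Omega'}$.

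At a point of $\partial\Omega'$ one of these two functions vanishes, so both do. Since $\phi_i>0$ in $\Omega_i$, the set $\partial\Omega'$ meets neither $\Omega_1$ nor $\mathcal R^{-1}\Omega_2$. By connectedness, $\Omega_1=\Omega'=\mathcal R^{-1}\Omega_2$. $\square$

We can now prove the main result.

**Theorem 5.2.** *Let $d\in\{2,3\}$, and assume (H1) and (H2).*

*(a) There is a rigid motion $\mathcal R$ such that $\mathcal R\Omega_1=\Omega_2$ and, for all $t\in[0,\tau]$,*

$$\phi_1(t)=\phi_2(t)\circ\mathcal R,\qquad m_1(\sigma_1(t))=m_2(\sigma_2(t))\circ\mathcal R.$$

*The two patients have the same $M,\beta_c,\gamma_p,\alpha_h,\alpha_c$.*

*(b) Suppose in addition that $\sigma_1(t)$ is not constant in space for some $t\in[0,\tau)$. Then $\sigma_1(t)=\sigma_2(t)\circ\mathcal R$ for all $t\in[0,\tau]$. The two patients have the same $m_+,m_-,\eta,\gamma_h,\gamma_c,S_h$, and the same function $S_c-\beta_aS$ on $I$. In particular, $\boldsymbol\pi_1=\boldsymbol\pi_2$ if $S$ is not constant on $I$.*

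**Proof.** *Step 1: tumor and PSA parameters.* We already know that $M$ and $\kappa$ agree, and hence so does $\beta_c$. Proposition 5.1 and (3.2) give $\alpha_{ch,1}=\alpha_{ch,2}$. Then (2.6) yields

$$(\gamma_{p,1}-\gamma_{p,2})P_s=(\alpha_{h,1}-\alpha_{h,2})|\Omega_1|.$$

If $P_s$ were constant, then $y_1^0$ would be constant. Lemma 3.3 and (3.3) would then give $y_1^1=0$, although $y_1^1>0$. So $P_s$ is not constant, and $\gamma_p,\alpha_h,\alpha_c$ agree.

*Step 2: the proliferation law.* Assume the hypothesis of (b). By continuity in $L^2$, the function $\sigma_1(t_0)$ is nonconstant for some $t_0\in I$. At this time, write $\theta_i=-\gamma_{ch,i}(\sigma_i-\sigma_i^*)$ with constants $\sigma_i^*$. Choose $x_1$ with $\theta_1(t_0,x_1)\ne0$. Put $x_2=\mathcal R_{t_0}x_1$ and $z_i=\sigma_i(t_0,x_i)-\sigma_i^*$.

On functions of $(t,\sigma)$, the derivation $\mathsf E$ acts as $\theta\,\partial_\sigma$. The values of all $\mathsf E^n\mu$ agree at $x_1$ and $x_2$. By analyticity,

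$$m_1\big(\sigma_1^*+e^{-\gamma_{ch,1}s}z_1\big)=m_2\big(\sigma_2^*+e^{-\gamma_{ch,2}s}z_2\big)\qquad\text{for all }s\in\mathbb R.$$

Since $z_1\ne0$ and $m_i'>0$, we have $z_2\ne0$. Comparing the rates of convergence as $s\to+\infty$ gives $\gamma_{ch,1}=\gamma_{ch,2}$.

It follows that $m_1=m_2\circ\Theta$ for an increasing affine map $\Theta$. Each rational function $m_i'$ has exactly one pole in the upper half-plane, namely $\sigma_l+\mathrm i\sigma_r$. So $\Theta$ fixes a nonreal point and is the identity.

Thus $m_1=m_2$, and $\sigma_1(t)=\sigma_2(t)\circ\mathcal R_t$ for every $t\in I$. Applying Proposition 5.1 to $\mathsf E\mu=6Mm'(\sigma)\theta$ shows that the functions $S_{ch}-\beta_aS$ agree on $I$.

*Step 3: the nutrient equation.* We keep the hypothesis of (b). Applying Proposition 5.1 to $L\mu=\Delta\mu-6Mm'(\sigma)\psi$ gives $\psi_1=\psi_2\circ\mathcal R_t$. This means that

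$$\Lambda\sigma_1=S_{h,2}-S_{h,1}\ \text{ in }I\times\Omega_1,\qquad\Lambda=(\eta_1-\eta_2)\Delta-(\gamma_{h,1}-\gamma_{h,2}).\tag{5.3}$$

Apply $\Lambda$ to the nutrient equation of the first patient. By (5.3), $\Lambda(\ell(v_1)\theta_1)$ is constant in space and time. Lemma 4.1(i) then gives $\Lambda(\ell^{(n)}(v_1)\theta_1)=0$ for all $n\ge1$.

Let $u=\phi_1(1-\phi_1)\theta_1$. By (3.1), $\Lambda$ annihilates $u$, $\phi_1u$ and $\phi_1^2u$. Therefore

$$0=\Lambda(\phi_1^2u)-2\phi_1\Lambda(\phi_1u)+\phi_1^2\Lambda u=2(\eta_1-\eta_2)\,u\,|\nabla\phi_1|^2.$$

At time $t_0$, the functions $u$ and $|\nabla\phi_1|^2$ are analytic and not identically zero. Hence $\eta_1=\eta_2$. Next, $\Lambda u=0$ gives $\gamma_{h,1}=\gamma_{h,2}$, and (5.3) gives $S_{h,1}=S_{h,2}$. This proves all the claims about parameters.

*Step 4: one rigid motion for all times.* Fix $t\in I$. Under the hypothesis of (b), the pairs $(\phi_1,\sigma_1)$ and $(\phi_2,\sigma_2)\circ\mathcal R_t$ solve the same problem and agree at time $t$. So they agree on $[t,\tau]$.

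If that hypothesis fails, Proposition 5.1 shows that $m_1(\sigma_1)$ and $m_2(\sigma_2)$ are the same function of time alone. Then $\phi_1$ and $\phi_2\circ\mathcal R_t$ solve the same scalar problem, so they again agree on $[t,\tau]$.

The motions $\mathcal R_t$ all map $\Omega_1$ onto $\Omega_2$, so they converge along a sequence $t\downarrow0$ to a rigid motion $\mathcal R$. By continuity, $\mathcal R$ has the stated properties at every positive time. Continuity in $L^2$ extends them to $t=0$. $\square$

**Remark 5.3.** Under the hypothesis of (b), and for nonconstant $S$, the list of ambiguities in Section 2.2 is complete. One short record then determines the PSA response to every therapy. If the volume of the prostate is prescribed instead of $\lambda$, then $\lambda$ is identified, because the sets $\lambda_i^{-1/2}\Omega_i$ are congruent.

**Remark 5.4.** Some condition on the therapy is necessary. Let $U=S=0$, and choose the parameters so that $S_h/\gamma_h=S_c/\gamma_c=\bar\sigma$ and $m(\bar\sigma)>0$. Then $\sigma\equiv\bar\sigma$ solves (2.2). On every domain containing a large enough ball, the energy

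$$\int_\Omega\Big(\frac\lambda2|\nabla\phi|^2+F(\phi)-m(\bar\sigma)h(\phi)\Big)dx$$

has a negative minimum over $\{\phi\in H^1_0(\Omega):0\le\phi\le1\}$. Since $F'$ and $h'$ vanish at $0$ and $1$, a minimizer is a nonzero steady state. For suitable $p_0$, the serum PSA is then constant. Rescaling $\alpha_h$ and $\alpha_c$ makes it any positive constant. Thus noncongruent prostates can give the same curve.

**Remark 5.5.** The dimension was used in an essential way only in Step 4 of Proposition 5.1. Some restriction is needed. Theorem B.1 gives two noncongruent tumors in the unit ball of $\mathbb R^{16}$ with the same serum PSA under every systemic therapy.

## 6 Design of drug protocols guided by serum PSA

We return to the optimal control problem of [2]. We use time-dependent controls and zero tumor targets, as in the simulations there. For weights $k_j\ge0$ and a prescribed $p_\Omega\in L^2(0,T)$, the cost is

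$$\begin{aligned}J(\mathcal P;U,S)={}&\frac{k_1}2\int_{Q_T}\phi^2+\frac{k_2}2\int_\Omega\phi(T)^2+k_3\int_\Omega\phi(T)+\frac{k_4}2\int_0^T\big[(P_s-p_\Omega)^+\big]^2\\&+k_5P_s(T)+\frac{k_6}2\int_0^TU^2+\frac{k_7}2\int_0^TS^2.\end{aligned}$$

The set $\mathcal U_{ad}$ is defined by $0\le U\le U_{\max}$ and $0\le S\le S_{\max}$, with positive bounds. We write $J^*(\mathcal P)$ for the infimum of $J(\mathcal P;\cdot)$ over $\mathcal U_{ad}$. This is the best cost when the patient is known exactly.

Let $\mathcal K$ be a family of patients with the same $\Omega,\lambda,\sigma_l,\sigma_r$. We call it *compact* if the data $\sigma_0$ are uniformly bounded and the points

$$(\boldsymbol\pi,P_s(0),\phi_0,\sigma_0)\in\mathbb R^{14}\times L^2(\Omega)^2$$

form a compact set. Let $\operatorname{dist}(\mathcal P_1,\mathcal P_2)$ be the distance between these points, minimized over the rigid motions that preserve $\Omega$.

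Our probing protocols have the form of the multi-dose protocols in [2, Section 7]. Fix decay times $\tau_c,\tau_a>0$ and distinct times $t_1,t_2,\dots$ that are dense in $(0,\tau)$. With $\mathcal H$ the Heaviside function, set

$$U^N(t)=U_{\max}\sum_{j=1}^N2^{-j}e^{-(t-t_j)/\tau_c}\mathcal H(t-t_j),\qquad S^0(t)=S_{\max}e^{-t/\tau_a}.\tag{6.1}$$

**Theorem 6.1.** *Let $d\in\{2,3\}$, and let $\mathcal K$ be a compact family in which every $\sigma_0$ is nonconstant. For every $\varepsilon>0$ there are $\tau\le\varepsilon$ and $N\in\mathbb N$ for which the following procedure works for every $\mathcal P\in\mathcal K$.*

1. *Apply (6.1) on $(0,\tau)$, and measure $P_s(t_1),\dots,P_s(t_N)$ with errors at most $1/N$.*
2. *Choose any $\hat{\mathcal P}\in\mathcal K$ that reproduces these measurements within $1/N$.*
3. *On $(\tau,T)$, apply the restriction of any $(\hat U,\hat S)\in\mathcal U_{ad}$ with $J(\hat{\mathcal P};\hat U,\hat S)\le J^*(\hat{\mathcal P})+\varepsilon/4$.*

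*Then $\operatorname{dist}(\mathcal P,\hat{\mathcal P})\le\varepsilon$, and the complete therapy $(U,S)$ satisfies*

$$J(\mathcal P;U,S)\le J^*(\mathcal P)+\varepsilon.$$

**Proof.** On $\mathcal K\times\mathcal U_{ad}$, the nutrient is uniformly bounded by the maximum principle, and $\nabla\sigma$ is bounded in $L^2(Q_T)$. Subtract equations (2.1)–(2.2) for two patients and test by the differences of the solutions. Young's inequality absorbs the term containing $\eta_1-\eta_2$. Gronwall's lemma, equation (2.6), and invariance under rigid motions then give

$$\begin{aligned}&\|P_{s,1}-P_{s,2}\|_\infty+|J(\mathcal P_1;U_1,S_1)-J(\mathcal P_2;U_2,S_2)|\\&\qquad\le C\big(\operatorname{dist}(\mathcal P_1,\mathcal P_2)+\|U_1-U_2\|_{L^2}+\|S_1-S_2\|_{L^2}\big),\end{aligned}\tag{6.2}$$

with a uniform constant $C\ge1$. Choose $\tau\le\min\{\varepsilon,T\}$ such that $C\sqrt\tau\,(U_{\max}+S_{\max})\le\varepsilon/4$.

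We claim that, for large $N$, any two patients in $\mathcal K$ whose samples under (6.1) differ by at most $2/N$ are at distance at most $\varepsilon/(4C)$. Suppose not. Compactness then gives a limiting pair at distance at least $\varepsilon/(4C)$.

The controls $U^N$ converge uniformly to the full series $U^\infty$. By (6.2), the limiting patients have the same serum PSA under $(U^\infty,S^0)$ at every $t_j$, and hence on $(0,\tau)$. The function $U^\infty$ jumps at every $t_j$, so it is nowhere smooth. The function $S^0$ is smooth and nonconstant. Theorem 5.2 shows that the limiting pair is at distance zero, a contradiction.

The true patient is always an admissible choice of $\hat{\mathcal P}$. By the claim, every choice satisfies $\operatorname{dist}(\mathcal P,\hat{\mathcal P})\le\varepsilon/(4C)$. Using (6.2) twice, we obtain

$$J(\mathcal P;U,S)\le J(\hat{\mathcal P};\hat U,\hat S)+\frac\varepsilon2\le J^*(\hat{\mathcal P})+\frac{3\varepsilon}4\le J^*(\mathcal P)+\varepsilon.\qquad\square$$

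**Remark 6.2.** Adding any nonzero multiple of $U^\infty$ to a piecewise smooth cytotoxic protocol gives a nowhere smooth one. So the condition on $U$ in (H1) can be met by an arbitrarily small change of a standard schedule.

## 7 Conclusions

In the model of [1, 2], serum PSA responds only to the total tumor volume, and a systemic drug acts in the same way at every point. We have shown that, in dimensions two and three and under (H1), this input and this output still determine the prostate and the tumor, up to rigid motions and the choice of units. The reason is that diffusion does not commute with the nonlinear action of the drug. Their iterated commutators reveal enough local geometry to reconstruct the tumor, and the Dirichlet condition then reveals the prostate. On the compact families of Theorem 6.1, therapy guided by PSA therefore comes arbitrarily close to therapy based on full information.

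These are structural results. Theorem 5.2 assumes exact data and an exact model with spatially constant parameters. Theorem 6.1 gives no bound on the number of doses or on the accuracy required of the samples. We expect the problem to be severely ill-posed, and we do not claim that blood tests can replace imaging in practice.

Three questions remain open. The first is to find a quantitative stability estimate. The second is whether one protocol with finitely many doses can give exact uniqueness. The third is the smallest dimension in which uniqueness fails, which lies between four and sixteen.

## Appendix A. Regularity of the state

**Proof of Proposition 3.1.** Put $u=(\phi,\sigma)$ and write (2.1)–(2.2) as

$$u_t-\operatorname{diag}(\lambda,\eta)\Delta u=f(t,u):=f_0(u)+U(t)f_1(u)+S(t)f_2(u).$$

The functions $f_j$ are real analytic on $\mathbb R^2$, and $u$ is bounded. Fix $q>2(d+2)$.

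(i) Apply the $L^q$ theory for the heat equation [20, Chapter IV] to $u$ times a cutoff in time. For every $t_0>0$, this gives

$$u\in\mathbb E:=W^{1,q}(t_0,T;L^q(\Omega)^2)\cap L^q(t_0,T;W^{2,q}(\Omega)^2).$$

This space embeds in the parabolic Hölder space $C^{3/2,\,3/4}$ [20, Lemma II.3.3], which gives the stated continuity. Both $\phi$ and $1-\phi$ are nonnegative, are not identically zero, and solve linear heat equations with bounded potentials. The strong maximum principle gives $0<\phi<1$.

(ii) We use the parameter trick of Angenent [21], in the localized form of [22]. Let $\chi\in C_c^\infty(\Omega)$ equal one on a ball. For small $y\in\mathbb R^d$, the maps

$$x\mapsto x+(t-t_0)\chi(x)y$$

are diffeomorphisms of $\Omega$ that equal the identity near $\partial\Omega$. They transform the system into $z_t-\mathcal L_yz=f(t,z)$, with the same boundary conditions and with $z(t_0)=u(t_0)$. The coefficients of $\mathcal L_y$ are analytic in $y$ with respect to the supremum norm, and $\mathcal L_0=\operatorname{diag}(\lambda,\eta)\Delta$.

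Consider the map $(y,z)\mapsto z_t-\mathcal L_yz-f(t,z)$, where $z$ ranges over the affine subspace of $\mathbb E$ defined by these conditions. It is analytic with values in $L^q$. By the $L^q$ theory, its derivative in $z$ at $(0,u)$ is an isomorphism.

The implicit function theorem and uniqueness for the original problem now show that

$$y\mapsto u\big(t,x+(t-t_0)\chi(x)y\big)$$

is analytic with values in $C([t_0,T]\times\overline\Omega)^2$. Restricting to the ball and to $t>t_0$ proves (ii).

(iii) As a function of $(x,t)$, $U$ belongs locally to $C^{2s,\,s}$, and $2s$ is not an integer. Start from (i), and apply the Schauder estimates [20, Theorems IV.5.2–5.3] repeatedly to $u$ times cutoffs in time. This gives $u\in C^{2s+2,\,s+1}$ up to $\partial\Omega$, locally in $I'$. Hence $u$ and $\nabla u$ are $C^{s+1/2}$ in time, uniformly in $x$. $\square$

## Appendix B. A counterexample in dimension sixteen

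For bounded data with $0\le\phi_0\le1$, problem (2.1)–(2.4) is well posed in every dimension. One truncates the nonlinearities, uses Picard iteration, and removes the truncation by the maximum principle. The quartic polynomials below come from [18]. We verify the properties that we need.

**Theorem B.1.** *Let $\Omega$ be the unit ball of $\mathbb R^{16}$, and fix all the parameters. There are two smooth initial tumors, not related by any rigid motion, that have the same serum PSA for all $U,S\in L^\infty(0,T)$. Both are taken with $\sigma_0=1+|x|^2$ and $p_0=1$.*

**Proof.** Identify $\mathbb R^8$ with pairs of quaternions. Let $E_0(u,w)=(u,-w)$. Let $E_1,\dots,E_4$ be the maps $(u,w)\mapsto(qw,\bar qu)$ for $q=1,\mathrm i,\mathrm j,\mathrm k$. These are symmetric, traceless, pairwise anticommuting involutions, and $E_0\cdots E_4=-\mathrm{Id}$. On $\mathbb R^{16}$, define

$$E_j^\pm=E_j\oplus(\pm E_j),\qquad G^\pm(x)=\sum_{j=0}^4(E_j^\pm x\cdot x)^2,\qquad\phi_0^\pm=(1-|x|^2)G^\pm.$$

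For either sign, the five vectors $E_j^\pm x$ are orthogonal and have length $|x|$. Hence $0\le G^\pm\le|x|^4$, and

$$x\cdot\nabla G^\pm=4G^\pm,\qquad|\nabla G^\pm|^2=16|x|^2G^\pm,\qquad\Delta G^\pm=40|x|^2.\tag{B.1}$$

*The PSA curves agree.* No multiple of $|x|^4$ satisfies (B.1), so $|x|^2$ and $G^\pm$ are algebraically independent. For polynomials $\Psi$, the rule

$$\iota:\Psi(|x|^2,G^+)\mapsto\Psi(|x|^2,G^-)$$

therefore defines an isomorphism of algebras that preserves degrees. By (B.1), it commutes with $\Delta$.

The integral over the ball of a homogeneous polynomial of degree $2j$ is a fixed multiple of its $j$-th iterated Laplacian. So $\iota$ preserves integrals, and the two maps $(|x|^2,G^\pm)$ have the same distribution. Thus $\iota$ extends to a unitary map between the $L^2$ closures of the two algebras. The extension preserves integrals and commutes with pointwise nonlinear operations.

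The algebras are stable under $\Delta$ and under multiplication by $|x|^2$. They are therefore spanned by products $|x|^{2j}Y$, where $Y$ is a homogeneous harmonic element of the algebra. On such a product, the Dirichlet and Neumann heat semigroups change only the radial factor, in a way that depends on $Y$ only through its degree. So $\iota$ intertwines these semigroups.

It follows that $\iota$ maps each Picard iterate for the data with sign $+$ to the corresponding iterate for the sign $-$. Hence $p^-=\iota p^+$, and the serum PSA curves coincide.

*The tumors are not congruent.* A congruence would be an orthogonal map carrying $G^+$ to $G^-$. For a symmetric matrix $Z$ of unit Frobenius norm,

$$\frac18\sum_{a,b,c,e}Z_{ab}Z_{ce}\,\partial_a\partial_b\partial_c\partial_eG^\pm=\sum_{j=0}^4\Big((\operatorname{tr}E_j^\pm Z)^2+2\operatorname{tr}(E_j^\pm ZE_j^\pm Z)\Big)\ge-10.$$

Equality holds exactly when $Z$ anticommutes with all five matrices $E_j^\pm$. The minimum of the left-hand side over $Z$ is invariant under orthogonal changes of variables.

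For the sign $-$, a multiple of the matrix that exchanges the two copies of $\mathbb R^8$ attains equality. For the sign $+$, such a $Z$ would anticommute with $E_0^+\cdots E_4^+=-\mathrm{Id}$, which is impossible. So the two minima differ. $\square$
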